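# On global well-posedness of semi-infinite set optimization problems under fractional Brownian shifts

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines when a random shift makes a whole class of semi-infinite set optimization problems globally well-posed. The feasible set is a fixed compact subset of $\mathbb R^d$, and the objectives have compact values in $\mathbb R^l$, $l\ge2$. The shift is a fractional Brownian field of index $H$ acting along an interior direction of the ordering cone. If a modulus of continuity $\omega$ satisfies $\int_0^1\omega(r)r^{-1-H}dr<\infty$, then almost every sample of the field, at every positive amplitude, makes all objectives with modulus $O(\omega)$ generalized well-posed at once, each with finitely many efficient solutions. If the integral diverges and the feasible set is connected and not a singleton, almost every sample leaves some such objective ill-posed. No convexity or converse property is assumed. For $\alpha$-Hölder objectives with $\alpha>H$, we find the optimal order of the expected number of efficient solutions. For a fixed $H$-Hölder objective whose constant is small relative to the amplitude, we also prove almost sure well-posedness under further perturbations, provided that the feasible set depends continuously on the constraints.

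**Keywords** Semi-infinite set optimization · Global well-posedness · Regularization by noise · Fractional Brownian field · Ekeland point

**Mathematics Subject Classification** 49K40 · 90C29 · 90C34 · 60G22

## 1 Introduction

Well-posedness in the sense of Tykhonov (1966) asks that nearly optimal points be close to optimal ones. Its generalized form allows many solutions, and the form due to Zolezzi (1996) also allows errors in the data. A continuous scalar objective on a compact set is always generalized well-posed. This fails when the values of the objective are vectors, or sets compared by the relations of Kuroiwa (1998), because a limit of efficient solutions need not be efficient.

Global well-posedness in set optimization, which concerns the entire efficient set, has been studied by Zhang et al. (2009), Long and Peng (2013) and Han and Huang (2017), among others. Duy and Long (2023) observed that the known criteria either assume something about the unknown solution set or impose conditions forcing efficient and weakly efficient solutions to coincide. They called for another approach and, for semi-infinite problems, proposed one based on converse properties of the objective. These properties are very restrictive in more than one variable (Remark 2). The difficulty is real: some Lipschitz problems remain ill-posed under every shift with a small Lipschitz constant (Example 2). Results such as those of Rocca (2021) give well-posedness after a small perturbation, but at a single efficient solution.

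We show that rough noise can replace all structural assumptions on the objective, and we determine exactly how rough it must be. The objective $F$ is replaced by $F(x)+\sigma W(x)e$, where $W$ is a fractional Brownian field of index $H\in(0,1)$ on $\mathbb R^d$ and $e$ is an interior vector of the ordering cone. For a modulus of continuity $\omega$, put
$$I(\omega)=\int_0^1\frac{\omega(r)}{r^{1+H}}\,dr .$$
The main result, Theorem 8, concerns a fixed compact feasible set. If $I(\omega)<\infty$, then almost every sample of $W$ makes *every* compact-valued objective with modulus $O(\omega)$ generalized well-posed, for every $\sigma>0$. This covers all Lipschitz objectives, and it includes problems whose efficient and weakly efficient sets differ. If $I(\omega)=\infty$, the outcome space has dimension at least two, and the feasible set is connected and not a singleton, then almost no sample has this property.

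For $\alpha$-Hölder objectives with $\alpha>H$, the expected number of efficient solutions is $O(\sigma^{-d/(\alpha-H)})$ as $\sigma\to0$. The exponent is optimal and does not depend on the number of criteria (Corollary 9 and Example 1). Theorem 11 treats a fixed $H$-Hölder objective whose constant is small relative to $\sigma$. It gives almost sure well-posedness under perturbations of both the objective and the constraints, when the feasible set varies continuously.

That one irregular path can regularize a problem is known for differential equations; see Davie (2007) and Catellier and Gubinelli (2016). Expected numbers of Pareto optima of randomly perturbed discrete linear problems were bounded by Beier and Vöcking (2004) and Moitra and O'Donnell (2012), and we borrow from that literature the device of conditioning on all but one random coefficient. The closest probabilistic result is due to Abramson and Evans (2014), who showed that Brownian motion on the line touches its Lipschitz minorant in a discrete set. Their method relies on the Markov property, which is unavailable here. Molchan (1999) studied the maximum of fractional Brownian motion through its location and Cameron–Martin shifts, with subpolynomial losses. An integral test tolerates no such loss. Our main tool is a self-improving estimate across scales that avoids it (Lemma 6).

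Section 2 fixes the setting. Section 3 characterizes the shifts that regularize a whole class of objectives and proves the integral test. Section 4 deals with sequences of perturbed problems.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\#S$ for the cardinality of $S$. Distances in $\mathbb R^d$ refer to $|\cdot|$, while $\mathcal H$ is the Euclidean Hausdorff distance in $\mathbb R^l$. Let $C\subset\mathbb R^l$, $l\ge2$, and $K\subset\mathbb R^m$ be closed, convex, pointed and solid cones. Fix $e\in\operatorname{int}C$, scaled so that $e-C$ contains the Euclidean unit ball.

Let $A\subset\mathbb R^d$ be compact. After a translation and a dilation, we assume $A\subset[0,1]^d$. Given an index set $T$ and maps $F:A\rightrightarrows\mathbb R^l$, $f:A\times T\to\mathbb R^m$, consider
$$\text{Minimize }F(x)\text{ subject to }x\in\Omega(f),\tag{SISP}$$
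where $\Omega(f)=\{x\in A:f(x,t)\in-K\ \ \forall t\in T\}$. We assume that $F$ has nonempty compact values and is $\mathcal H$-continuous, and that $\Omega=\Omega(f)$ is nonempty and compact. Compactness holds if every $f(\cdot,t)$ is $K$-lower semicontinuous (Duy and Long 2023, proof of Theorem 4).

For nonempty sets, $B_1\preceq B_2$ means $B_1\subset B_2-C$, and $B_1\prec B_2$ means $B_1\subset B_2-\operatorname{int}C$.

**Definition 1** A point $\bar x\in\Omega$ is *efficient* if $F(x)\preceq F(\bar x)$ with $x\in\Omega$ implies $F(\bar x)\preceq F(x)$. It is *weakly efficient* if the same holds for $\prec$. The corresponding sets are $\operatorname{Eff}(F)$ and $\operatorname{WEff}(F)$.

We use a standard scalarization, of the type studied by Hernández and Rodríguez-Marín (2007). For nonempty bounded sets, let
$$G(B_1,B_2)=\inf\{t\in\mathbb R:B_1\preceq B_2+te\}.$$

**Lemma 1**

(a) *$G$ satisfies the triangle inequality, $G(B_1,B_1)=0$, $G\le\mathcal H$, and $G(B_1+se,B_2+te)=G(B_1,B_2)+s-t$. In particular, $G$ is $1$-Lipschitz in each argument.*

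(b) *$B_1\preceq B_2$ implies $G(B_1,B_2)\le0$, and $G(B_1,B_2)<0$ implies $B_1\prec B_2$. Both converses hold for compact sets.*

(c) *A point $x\in\Omega$ is weakly efficient if and only if $G(F(y),F(x))\ge0$ for all $y\in\Omega$. Efficient points satisfy this inequality even if the values of $F$ are merely nonempty and bounded.*

*Proof* A nonzero linear functional that is nonnegative on $C$ shows that $B_1\preceq B_1+te$ is impossible for $t<0$. The rest of (a) follows from the definition, the transitivity of $\preceq$ and the scaling of $e$. The converses in (b) hold because $B_2-C$ is closed, $B_2-\operatorname{int}C$ is open and $B_1$ is compact. By (a), $G(B_1,B_2)<0$ forces $G(B_2,B_1)>0$, which gives (c). □

A *modulus* is a continuous, nondecreasing, subadditive function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Let $\mathcal M_\omega(L)$ be the class of objectives with
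$$\mathcal H(F(x),F(y))\le L\,\omega(|x-y|)\quad\text{for all }x,y\in A,$$
and let $\mathcal M_\omega=\bigcup_{L>0}\mathcal M_\omega(L)$. By subadditivity, $\mathcal M_\omega$ contains all Lipschitz objectives. For a continuous $g:A\to\mathbb R$, the *shifted objective* is $F_g(x)=F(x)+g(x)e$.

**Definition 2** The set of *$\omega$-Ekeland points* of $g$ on $\Omega$ is the compact set
$$Z_\omega(g)=\{x\in\Omega:g(x)\le g(y)+\omega(|x-y|)\ \ \forall y\in\Omega\}.$$

Part (b) of the next lemma is a compact case of the principle of Ekeland (1974).

**Lemma 2**

(a) *If $F\in\mathcal M_\omega(L)$, then $\operatorname{WEff}(F_g)\subset Z_{L\omega}(g)$.*

(b) *For each $x\in\Omega$ there is $z\in Z_\omega(g)$ with $g(z)+\omega(|x-z|)\le g(x)$.*

(c) *Let $Z_\omega(g)$ be finite, and let $s\in\Omega$ satisfy $g(s)<g(y)+\omega(|s-y|)$ for all $y\in\Omega\setminus\{s\}$. Then $g(x)\ge g(s)+\omega(|x-s|)$ for all $x\in\Omega$ near $s$.*

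*Proof* For $x\in\operatorname{WEff}(F_g)$ and $y\in\Omega$, Lemma 1 gives
$$0\le G(F_g(y),F_g(x))\le L\omega(|x-y|)+g(y)-g(x),$$
which is (a). For (b), let $z$ minimize $g+\omega(|x-\cdot|)$ on $\Omega$. Subadditivity gives $z\in Z_\omega(g)$.

If (c) fails along $x_n\to s$, the points given by (b) for $x_n$ differ from $s$. Along a subsequence they equal one point $z$. Then $g(z)+\omega(|s-z|)\le g(s)$, a contradiction. □

Fix $H\in(0,1)$. The *fractional Brownian field* $W$ is the continuous centered Gaussian field on $\mathbb R^d$ with $W(0)=0$ and $\mathbb E(W(x)-W(y))^2=\|x-y\|^{2H}$. The field $W(z+\rho\,\cdot)-W(z)$ has the law of $\rho^HW$. Additive constants never affect our problems, so statements about laws and independence of fields refer to their increments. The letter $c$ denotes positive constants that depend only on $d$ and $H$ and may change from line to line.

Let $r_k=2^{-k}$, and let $\mathcal D_k$ be the family of closed dyadic cubes of side $r_k$ in $[0,1]^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has support in $(-1,2)^d$. For $Q=z(Q)+r_k[0,1]^d\in\mathcal D_k$, put $\chi_Q(x)=\chi((x-z(Q))/r_k)$. The next lemma is a form of the local nondeterminism argument of Pitt (1978).

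**Lemma 3** *There is $\tau=\tau(d,H)>0$ such that, with $h_k=\tau r_k^H$, for each $R\in\mathcal D_k$ we can write, on an enlarged probability space,*
$$W=W'+h_k\,\xi\,\chi_R,\tag{1}$$
*where $\xi$ is standard normal and independent of the continuous field $W'$.*

*Proof* Let $\nu$ be a finitely supported signed measure of total mass zero. The spectral representation of $W$ reads
$$\operatorname{Var}\int W\,d\nu=c\int|\hat\nu(\zeta)|^2\|\zeta\|^{-d-2H}d\zeta .$$
Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big(\int\chi_R\,d\nu\Big)^2\le c\int|\hat\chi_R(\zeta)|^2\|\zeta\|^{d+2H}d\zeta\cdot\operatorname{Var}\int W\,d\nu=c\,r_k^{-2H}\operatorname{Var}\int W\,d\nu .$$
For small $\tau$, the functional $\int W\,d\nu\mapsto h_k\int\chi_R\,d\nu$ therefore has norm at most $1$. It is represented by a Gaussian variable of variance at most $1$. Add an independent normal variable to obtain $\xi$ of variance $1$. The increments of $W'=W-h_k\xi\chi_R$ are uncorrelated with $\xi$, hence independent of it. □

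## 3 Well-posedness of (SISP)

We first characterize the shifts that make every objective of a class $\mathcal M_\omega$ well-posed. We then decide when $W$ is such a shift.

**Definition 3** (Duy and Long 2023) A sequence $\{x_n\}\subset\Omega$ is *approximately minimizing* if $F(x_n)\preceq F(s_n)+\varepsilon_ne$ for some $s_n\in\operatorname{Eff}(F)$ and $\varepsilon_n\ge0$ with $\varepsilon_n\to0$. The problem (SISP), or briefly its objective, is *generalized well-posed* if each such sequence has a subsequence converging to a point of $\operatorname{Eff}(F)$.

The equivalence in the following lemma is implicit in Duy and Long (2023).

**Lemma 4** *For every $x\in\Omega$ there is $s\in\operatorname{Eff}(F)$ with $F(s)\preceq F(x)$. Moreover, $F$ is generalized well-posed if and only if $\operatorname{Eff}(F)$ is closed.*

*Proof* The sets $\{y\in\Omega:F(y)\preceq F(x)\}$ are compact, so Zorn's lemma gives the first claim. Sequences in $\operatorname{Eff}(F)$ are approximately minimizing, so well-posedness implies closedness.

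Conversely, let $\operatorname{Eff}(F)$ be closed. In Definition 3, pass to subsequences with $x_n\to x$ and $s_n\to s\in\operatorname{Eff}(F)$. Lemma 1 gives $F(x)\preceq F(s)$, so $x$ is efficient. □

**Definition 4** A continuous $g:A\to\mathbb R$ is *$\omega$-universal* if $F_g$ is generalized well-posed for every $F\in\mathcal M_\omega$.

**Proposition 5** *The following assertions are equivalent.*

(a) *$g$ is $\omega$-universal.*

(b) *$F_g$ is generalized well-posed for every single-valued $F\in\mathcal M_\omega$.*

(c) *$Z_{L\omega}(g)$ is finite for every $L>0$.*

(d) *$\operatorname{WEff}(F_g)$ is finite for every $F\in\mathcal M_\omega$.*

*Proof* Lemmas 2 and 4 give (c)⇒(d)⇒(a)⇒(b). Suppose that $Z=Z_{L\omega}(g)$ is infinite. Choose an accumulation point $\bar x\in Z$ and another point $\bar y\in Z$, and put $\rho=|\bar x-\bar y|/2$. The function
$$g_0(x)=\min_{y\in\Omega}\,[g(y)+L\omega(|x-y|)]$$
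has modulus $L\omega$. On $\Omega$ we have $g-g_0\ge0$, with equality exactly on $Z$.

Since $l\ge2$, there are $v\in\operatorname{bd}C\setminus\{0\}$ and a linear functional $\lambda$, nonnegative on $C$, with $\lambda(v)=0$ and $\lambda(e)=1$. Let $\mu$ be a linear functional that is positive on $C\setminus\{0\}$. The two functionals are independent, so some $u$ satisfies $\mu(u)=0$ and $\lambda(u)=-1$. Set
$$a(x)=\min\{|x-\bar x|,(\rho-|x-\bar x|)_+\},\qquad b(x)=(\rho-|x-\bar y|)_+,$$
$$F(x)=a(x)u-b(x)v-g_0(x)e.\tag{2}$$
Then $F\in\mathcal M_\omega$ and $ab\equiv0$. As $F_g(\bar x)=0$ and $F_g(\bar y)=-\rho v$, the point $\bar x$ is not efficient.

Let $x\in Z$ with $0<|x-\bar x|<\rho$, and suppose $F_g(x)-F_g(y)\in C$ for some $y\in\Omega$. Applying $\lambda$ gives $a(y)\ge a(x)>0$, so $b(y)=0$. Hence
$$\mu(F_g(x)-F_g(y))=-(g-g_0)(y)\,\mu(e)\le0,$$
and so $F_g(x)=F_g(y)$. Thus all such $x$ are efficient. They accumulate at $\bar x$, so (b) fails by Lemma 4. □

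We now count the Ekeland points of $W$. For a modulus $\omega$, put $\psi_j=\omega(r_j)/r_j^H$. Since $\omega(r_j)/2\le\omega(r)\le\omega(r_j)$ on $[r_{j+1},r_j]$, the series $\sum_j\psi_j$ converges exactly when $I(\omega)<\infty$. For $Q\in\mathcal D_k$, define
$$D_Q(g)=\min_{x\in Q\cap\Omega}\ \max_{y\in\Omega}\,[g(x)-g(y)-\omega(|x-y|)],$$
with value $+\infty$ if $Q\cap\Omega=\emptyset$. Thus $D_Q(g)\ge0$, with equality exactly when $Q$ meets $Z_\omega(g)$. Let
$$M_k=\#\{Q\in\mathcal D_k:D_Q(W)=0\},\qquad N_k(t)=\sum_{Q\in\mathcal D_k}\mathbb P(D_Q(W)\le th_k),\qquad m_k=\max_{j\le k}N_j(1).$$

**Lemma 6** *There is $c_1=c_1(d,H)$ such that, for every nonempty compact $\Omega\subset[0,1]^d$, every modulus $\omega$ and every $k\ge0$,*
$$\mathbb EM_k\le m_k\le c_1\exp\Big(c_1\sum_{j=1}^k\psi_j\Big).$$

*Proof* The first inequality is clear, and $m_0=1$. We prove the second in four steps.

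*Step 1. Comparison of scales.* Given $t\ge1$, let $i\ge0$ be the least integer with $2^{iH}\ge t$. Suppose $i\le k$. If $D_Q(W)\le th_k$, then the ancestor $Q'\in\mathcal D_{k-i}$ of $Q$ satisfies $D_{Q'}(W)\le h_{k-i}$. Hence $N_k(t)\le2^{id}N_{k-i}(1)$. If $i>k$, then trivially $N_k(t)\le2^{id}$. Passing to parents in the same way gives $N_k(1)\le2^dN_{k-1}(1)$. Therefore
$$N_k(t)\le c\,t^{d/H}m_k\quad(t\ge1),\qquad m_k\le2^dm_{k-1}.\tag{3}$$

*Step 2. Separating one coefficient.* To each $Q\in\mathcal D_k$ assign a cube $R(Q)\in\mathcal D_k$, and write (1) for that cube as $W=W'_Q+h_k\xi_Q\chi_{R(Q)}$. Then
$$|D_Q(W)-D_Q(W'_Q)|\le h_k|\xi_Q| .$$
Let $i\ge0$ be an integer. If $D_Q(W)\le h_k$ and $|\xi_Q|<i+1$, then $D_Q(W'_Q)\le(i+2)h_k$. Since $\mathbb P(|\xi_Q|\le1)>1/2$, independence gives
$$\mathbb P\big(D_Q(W'_Q)\le(i+2)h_k\big)\le2\,\mathbb P\big(D_Q(W)\le(i+3)h_k\big).$$
Let $J_Q$ be an interval determined by $W'_Q$, of length at most $\ell\le\infty$. Conditioning on $W'_Q$, we obtain
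$$\sum_Q\mathbb P\big(D_Q(W)\le h_k,\ \xi_Q\in J_Q,\ i\le|\xi_Q|<i+1\big)\le\min\{\ell,2\}\,\exp(-i^2/2)\,N_k(i+3).$$
Summing over $i$ and using (3) yields
$$\sum_Q\mathbb P\big(D_Q(W)\le h_k,\ \xi_Q\in J_Q\big)\le c\,\ell\,m_k,\tag{4}$$
$$\sum_Q\mathbb P\big(D_Q(W)\le h_k,\ |\xi_Q|\ge a\big)\le\eta(a)\,m_k\qquad(a\in\mathbb N),\tag{5}$$
where $\eta(a)\to0$ as $a\to\infty$, and $\eta$ depends only on $d$ and $H$.

*Step 3. We show that $m_k\le c\,\mathbb EM_k$.* Take $R(Q)=Q$. Suppose $D_Q(W)\le h_k$, with the minimum attained at $x$. Apply Lemma 2(b) to $g=W-2h_k\chi_Q$ and $x$. The resulting point $z\in Z_\omega(g)$ satisfies
$$g(z)+\omega(|x-z|)\le W(x)-2h_k\le W(z)+\omega(|x-z|)-h_k,$$
so $\chi_Q(z)>0$. Thus replacing $\xi_Q$ by $\xi_Q-2$ produces an Ekeland point in one of the at most $3^d$ cubes touching $Q$.

For $|t|<a$, the normal density at $t$ is at most $\exp(2a+2)$ times its value at $t-2$. Together with (5), this gives
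$$N_k(1)\le3^d\exp(2a+2)\,\mathbb EM_k+\eta(a)m_k .$$
Fix $a$ with $\eta(a)\le1/2$. Both $M_k$ and $m_k$ are nondecreasing in $k$, so the right-hand side also bounds $N_j(1)$ for $j\le k$. Since $m_k$ is finite, the claim follows.

*Step 4. Counting branchings.* Choose nested sets $Y_0\subset Y_1\subset\cdots$ such that $Y_j$ is a maximal subset of $Z_\omega(W)$ with mutual distances at least $3r_j$. Then $\#Y_0=1$ and $M_k\le7^d\,\#Y_k$.

Each $x\in Y_j\setminus Y_{j-1}$ has a partner $y\in Y_{j-1}$ with $3r_j\le|x-y|<6r_j$. Let $Q,R\in\mathcal D_j$ contain $x$ and $y$, respectively. Different points $x$ give different cubes $Q$. Moreover, $R=Q+r_jw$ with $w\in\mathbb Z^d$ and $2\le|w|\le6$, so $\chi_R=0$ on $Q$.

Since $x$ and $y$ are Ekeland points, $|W(x)-W(y)|\le6\omega(r_j)$. Each of these two values exceeds the minimum of $W$ on the feasible part of its cube by at most $\omega(r_j)$. Hence
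$$D_Q(W)=0\quad\text{and}\quad\Big|\min_{Q\cap\Omega}W-\min_{R\cap\Omega}W\Big|\le7\omega(r_j).\tag{6}$$
In the decomposition (1) for $R$, the inequality in (6) confines $\xi$ to an interval of length $14\psi_j/\tau$ determined by $W'$. Apply (4) for each $w$. The expected number of such pairs $(Q,R)$ satisfying (6) is then at most $c\psi_jm_j$. By Step 3 and (3),
$$m_k\le c\Big(1+\sum_{j=1}^k\psi_jm_{j-1}\Big).$$
Induction gives $m_k\le c\prod_{j=1}^k(1+c\psi_j)$, which proves the lemma. □

The next lemma supplies the other half of the test.

**Lemma 7** *Let $\Omega$ be connected and not a singleton, and let $I(\omega)=\infty$. Almost surely, $W$ has a unique minimizer $x^*$ on $\Omega$ and*
$$\liminf_{x\to x^*,\ x\in\Omega\setminus\{x^*\}}\frac{W(x)-W(x^*)}{\omega(|x-x^*|)}=0 .$$

*Proof* Let $Q,R\in\mathcal D_k$ meet $\Omega$ and be at distance at least $r_k$. By (1), the minima of $W$ on $Q\cap\Omega$ and $R\cap\Omega$ differ almost surely. This proves uniqueness. Let $Q_k\in\mathcal D_k$ be nested cubes containing $x^*$, selected by a fixed rule depending only on $x^*$.

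*Step 1. Size of the field near $x^*$.* For each $Q\in\mathcal D_k$, let $y(Q)$ be a deterministic point with $|y(Q)-z(Q)|\le4r_k$. We claim that
$$\mathbb E\,|W(y(Q_k))-W(x^*)|\le c\,r_k^H.\tag{7}$$
Fix $Q$, write $y=y(Q)$ and $z=z(Q)$, and suppose $\rho=\|y-z\|>0$. Put
$$X_Q=\frac{W(y)-W(z)}{\rho^H},\qquad\varphi(x)=\frac{\|x-z\|^{2H}-\|x-y\|^{2H}}{2\rho^H}.$$
A covariance computation shows that $W-X_Q\varphi$ is independent of the standard normal variable $X_Q$.

If $2H\le1$, a mixed second difference of $\|\cdot\|^{2H}$ with steps $u,v$ is at most $2\min\{\|u\|,\|v\|\}^{2H}$ in absolute value. If $2H>1$, the gradient of this function is $(2H-1)$-Hölder, and the bound is $c\min\{\|u\|\|v\|^{2H-1},\|v\|\|u\|^{2H-1}\}$. With $\gamma=H^2$, both bounds are at most $c\|u\|^\gamma\|v\|^{2H-\gamma}$. Hence $\varphi$ has the modulus
$$\omega_k(r)=c\,r_k^{H-\gamma}r^\gamma,\qquad\text{for which}\qquad\sum_{j\le k}\omega_k(r_j)/r_j^H\le c .$$

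Let $\tilde X$ be an independent standard normal variable, and set $\tilde W=W+(\tilde X-X_Q)\varphi$. This field has the law of $W$ and is independent of $X_Q$. If $x^*\in Q$, $|X_Q|<i+1$ and $|\tilde X|\le1$, then $Q$ meets $Z_{(i+2)\omega_k}(\tilde W)$. Therefore
$$\mathbb P(x^*\in Q,\ i\le|X_Q|<i+1)\le2\,\mathbb P(|X_Q|\ge i)\;\mathbb P\big(Q\cap Z_{(i+2)\omega_k}(W)\ne\emptyset\big).$$
By Lemma 6, the sum of the right-hand sides over $Q$ is at most $c\exp(ci-i^2/2)$. It follows that
$$\mathbb E\,|W(y(Q_k))-W(z(Q_k))|\le c\,r_k^H .$$
Apply this bound also at each level $j>k$, taking for $y(Q)$ the corner $z(Q')$ of the parent $Q'$ of $Q$. Since $z(Q_j)\to x^*$, summation gives (7).

*Step 2. Inserting a competitor.* For a continuous $g$ with unique minimizer $x^*$ on $\Omega$, let
$$\varrho(g)=\inf\{|x-x^*|:x\in\Omega\setminus\{x^*\},\ g(x)-g(x^*)\le\omega(|x-x^*|)\},$$
where $\inf\emptyset=+\infty$. It suffices to show that $\varrho(W)=0$ almost surely, since this can then be applied to $\omega/n$ for every $n$. Suppose instead that $\mathbb P(\varrho(W)>r_k)\ge3q$ for some $q>0$ and all large $k$.

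Let $7r_k\le\operatorname{diam}\Omega$. For each $Q\in\mathcal D_k$ meeting $\Omega$, connectedness gives $y(Q)\in\Omega$ at distance $3r_k$ from $Q$. Let $R=R(Q)\in\mathcal D_k$ contain $y(Q)$. Then
$$r_k<|x-x'|<6r_k\qquad\text{for all }x\in\operatorname{supp}\chi_R,\ x'\in Q.\tag{8}$$
Write $W=W'_Q+h_k\xi_Q\chi_R$, and consider the events
$$E_Q=\{Q_k=Q,\ \ \varrho(W)>r_k,\ \ W(y(Q))-W(x^*)\le ah_k,\ \ |\xi_Q|<a\}.$$
Use (7) with Markov's inequality, and use (5) for the modulus $r\mapsto r$, for which $m_k$ is bounded. We obtain an integer $a$ such that $\sum_Q\mathbb P(E_Q)\ge q$ for all large $k$.

Fix $Q$, condition on $W'_Q$, and put $g_t=W'_Q+h_kt\chi_R$. Suppose that $E_Q$ occurs for some value $t_0$ of $\xi_Q$, and let $x^*$ minimize $g_{t_0}$. By (8), $g_t(x^*)$ does not depend on $t$. The function
$$V(t)=\min_{\Omega\cap\operatorname{supp}\chi_R}g_t-g_t(x^*)$$
is nondecreasing and $h_k$-Lipschitz, with $V(t_0)>0\ge V(t_0-a)$. Its largest zero $t_1$ therefore satisfies $|t_1|\le2a$.

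Put $\ell_k=\min\{1,\psi_k/\tau\}$. For $t_1<t\le t_1+\ell_k$ we have $0<V(t)\le\omega(r_k)$. Thus $x^*$ is still the unique minimizer of $g_t$, and (8) gives $\varrho(g_t)\le6r_k$. Also $\varrho(g_t)\ge r_k$, because $g_t=g_{t_0}$ within distance $r_k$ of $x^*$.

Let $\kappa>0$ be the minimum of the normal density on $[-2a,2a+1]$. We have shown that
$$\mathbb P\big(Q_k=Q,\ r_k\le\varrho(W)\le6r_k\big)\ge\kappa\,\ell_k\,\mathbb P(E_Q).$$
Summing over $Q$ gives $\mathbb P(r_k\le\varrho(W)\le6r_k)\ge\kappa q\ell_k$ for all large $k$. A number lies in at most three of the intervals $[r_k,6r_k]$, so these probabilities are summable. This contradicts $\sum_k\ell_k=\infty$. □

**Theorem 8** *Let $\Omega\subset\mathbb R^d$ be a fixed nonempty compact feasible set, and let $\omega$ be a modulus.*

(a) *If $I(\omega)<\infty$, then almost surely the following holds for all $\sigma>0$ and all $F\in\mathcal M_\omega$: the objective $F+\sigma We$ is generalized well-posed and has finitely many weakly efficient solutions.*

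(b) *If $I(\omega)=\infty$ and $\Omega$ is connected and not a singleton, then almost surely, for every $\sigma>0$, there is a single-valued $F\in\mathcal M_\omega$ such that $F+\sigma We$ is not generalized well-posed.*

*Proof* Note that $Z_{L\omega}(\sigma W)=Z_{(L/\sigma)\omega}(W)$, and that this set increases with $L/\sigma$.

(a) We have $\#Z_\omega(W)\le\sup_kM_k$. Lemma 6 and monotone convergence give
$$\mathbb E\,\#Z_\omega(W)\le c_1\exp\Big(c_1\sum_{j\ge1}\psi_j\Big)<\infty.\tag{9}$$
Apply this to $n\omega$ for all $n\in\mathbb N$, and use Proposition 5.

(b) If some $Z_{L\omega}(W)$ were finite, Lemma 2(c) would give $W(x)-W(x^*)\ge L\omega(|x-x^*|)$ near $x^*$. By Lemma 7, almost surely this happens for no $L>0$. Proposition 5 completes the proof. □

**Corollary 9** *Let $\omega(r)=r^\alpha$ with $H<\alpha\le1$, and let $L,\sigma>0$. One random finite set $Z$ contains $\operatorname{WEff}(F+\sigma We)$ for all $F\in\mathcal M_\omega(L)$, and*
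$$\mathbb E\,\#Z\le c(d,H,\alpha)\,(1+L/\sigma)^{d/(\alpha-H)} .$$

*Proof* Take $Z=Z_{(L/\sigma)\omega}(W)$, and let $k\ge0$ be least with $(L/\sigma)r_k^{\alpha-H}\le1$. For $Q\in\mathcal D_k$, the points of $Z\cap Q$ are also Ekeland points relative to $\Omega\cap Q$. Rescaling $Q$ to the unit cube turns the modulus into $(L/\sigma)r_k^{\alpha-H}r^\alpha\le r^\alpha$. By (9), $\mathbb E\,\#(Z\cap Q)\le c(d,H,\alpha)$. Sum over the $r_k^{-d}$ cubes. □

**Remark 1** (a) The finite efficient set represents the original problem up to an error of order $\sigma$. By Lemma 4, each $x\in\Omega$ admits $s\in\operatorname{Eff}(F+\sigma We)$ with $F(s)\preceq F(x)+2\sigma(\max_\Omega|W|)e$.

(b) If $I(\omega)<\infty$, the ratio in Lemma 7 tends to $+\infty$ almost surely, by (9) and Lemma 2(c). For Brownian motion on an interval, this growth dichotomy follows from the test of Dvoretzky and Erdős (1951) and the path decomposition of Williams (1974). Here it is obtained for all $d$ and $H$.

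**Remark 2** The converse property assumed in Theorem 4 of Duy and Long (2023) says that each set $\{x\ne y:F(y)\preceq F(x)\}$ is open in $A\setminus\{y\}$. By continuity, it is also closed there. If $A$ is convex of dimension at least two, every point therefore dominates either all other points or none. This is the connectedness argument of Schmeidler (1971).

Theorem 8(a) imposes no such restriction, and it does not force $\operatorname{Eff}=\operatorname{WEff}$. Indeed, let $g=\sigma W$ and suppose $\Omega$ is not a singleton. By Lemma 2(b), $Z_{L\omega}(g)$ contains two points $\bar x,\bar y$ for large $L$. For the objective (2) with $a$ replaced by $0$, the point $\bar x$ minimizes $\lambda\circ F_g$. It is thus weakly efficient, but it is not efficient.

The exponent in Corollary 9 cannot be improved.

**Example 1** We first encode finitely many continuous criteria $\varphi_0,\dots,\varphi_N$ in a set-valued objective. Take $u\notin C\cup(-C)$, so long that both numbers $G(\{\pm u\},\{0\})$ exceed $2\max_i\sup|\varphi_i|$. Put $F(x)=\{iu+\varphi_i(x)e:0\le i\le N\}$. Then
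$$G(F(y),F(x))=\max_i\min_j\big[G(\{(i-j)u\},\{0\})+\varphi_i(y)-\varphi_j(x)\big]=\max_i\,[\varphi_i(y)-\varphi_i(x)].\tag{10}$$
For $0<\alpha\le1$, there are a map $\theta$ from $[0,1]^d$ to a finite-dimensional space and a constant $L$ with
$$2|x-y|^\alpha\le|\theta(x)-\theta(y)|\le L|x-y|^\alpha.\tag{11}$$
For $\alpha<1$ this is the embedding theorem of Assouad (1983), and for $\alpha=1$ take $\theta(x)=2x$.

Let $\Omega=[0,1]^d$ and $\alpha>H$, and take as criteria the coordinates of $\theta$ and $-\theta$. By Lemma 4, (10) and (11), each $x$ admits $s\in\operatorname{Eff}(F+\sigma We)$ with $|x-s|^\alpha\le\sigma|W(x)-W(s)|$. The variable $U=\sup\{|y|:y\in\mathbb R^d,\ |y|^\alpha\le|W(y)|\}$ is almost surely finite. Choose $a>0$ with $\mathbb P(U\le a)\ge1/2$. By scaling, each $x$ lies within $a\sigma^{1/(\alpha-H)}$ of an efficient solution with probability at least $1/2$. Integration in $x$ gives
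$$\mathbb E\,\#\operatorname{Eff}(F+\sigma We)\ge\tfrac12(2a)^{-d}\sigma^{-d/(\alpha-H)} .$$

## 4 Sequential well-posedness of (SISP)

We now fix the objective before the noise is drawn, and allow arbitrary small errors in the shifted problem. For data $p=(f,F)$ and $p'=(f',F')$, put
$$\mathfrak d(p,p')=\sup_{A\times T}\|f-f'\|+\sup_{x\in A}\mathcal H(F(x),F'(x)).$$
The standing assumptions apply to $p$ only. If $\mathfrak d(p,p')<\infty$, the values of $F'$ are nonempty and bounded. Let $E(p')$ be the efficient set of $p'$, and let
$$\Xi(p',\varepsilon)=\{x\in\Omega(f'):F'(x)\preceq F'(s)+\varepsilon e\text{ for some }s\in E(p')\}.$$

**Definition 5** (Duy and Long 2023) (SISP) is *sequentially generalized well-posed* at $p$ if, whenever $\mathfrak d(p_n,p)\to0$, $0\le\varepsilon_n\to0$ and $x_n\in\Xi(p_n,\varepsilon_n)$, a subsequence of $\{x_n\}$ converges to a point of $E(p)$.

We say that *the feasible set is continuous at $f$* if $\Omega(f_n)\to\Omega(f)$ in the Painlevé–Kuratowski sense whenever $f_n\to f$ uniformly. By Steps 1 and 2 in the proof of Theorem 8 of Duy and Long (2023), this holds, for example, under the following conditions: $A$ is convex, $T$ is a compact subset of a Banach space, $f$ is continuous, each $f(\cdot,t)$ is $K$-convex, and some $x_0\in A$ satisfies $f(x_0,t)\in-\operatorname{int}K$ for all $t$.

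The following criterion is of a familiar kind; compare Han and Huang (2017).

**Proposition 10** *If the feasible set is continuous at $f$ and $\operatorname{Eff}(F)=\operatorname{WEff}(F)$, then (SISP) is sequentially generalized well-posed at $p=(f,F)$.*

*Proof* Let $p_n=(f_n,F_n)$ and $x_n$ be as in Definition 5, with corresponding $s_n\in E(p_n)$. We may assume $x_n\to x\in\Omega$ and $s_n\to s\in\Omega$. Given $y\in\Omega$, choose $y_n\in\Omega(f_n)$ tending to $y$. Lemma 1 gives
$$G(F_n(y_n),F_n(s_n))\ge0,\qquad G(F_n(x_n),F_n(s_n))\le\varepsilon_n .$$
In the limit, $s\in\operatorname{WEff}(F)=\operatorname{Eff}(F)$ and $F(x)\preceq F(s)$. Hence $x$ is efficient. □

Noise makes the equality of the two solution sets automatic, even slightly beyond the range of the integral test.

**Theorem 11** *There is $c_0=c_0(d,H)>0$ with the following property. Fix $\sigma>0$ and $F\in\mathcal M_\omega(1)$, where*
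$$\limsup_{r\to0}\omega(r)/r^H\le c_0\sigma .$$
*(This holds for every $\sigma$ if $I(\omega)<\infty$.) Put $g=\sigma W$ and $p=(f,F_g)$. Then the following assertions hold almost surely.*

(a) *If $x\in\operatorname{WEff}(F_g)$, $y\in\Omega$ and $F_g(y)\preceq F_g(x)$, then $y=x$. In particular, $\operatorname{Eff}(F_g)=\operatorname{WEff}(F_g)$.*

(b) *If the feasible set is continuous at $f$, then (SISP) is sequentially generalized well-posed at $p$.*

(c) *If $I(\omega)<\infty$, then for each $\beta\in(H,1]$ there is a random $\delta_0>0$ such that*
$$\operatorname{dist}(x,E(p))\le\big(2\mathfrak d(p',p)+\varepsilon\big)^{1/\beta}$$
*whenever $p'=(f,F')$, $\varepsilon\ge0$, $2\mathfrak d(p',p)+\varepsilon\le\delta_0$ and $x\in\Xi(p',\varepsilon)$.*

*Proof* Take $c_0=H\log2/(2c_1)$. Dividing $F$ and $\omega$ by $\sigma$, we may assume $\sigma=1$ when proving (a).

*Step 1. Proof of (a) and (b).* Fix $Q,R\in\mathcal D_i$ that meet $\Omega$ and are at distance at least $r_i$. There are countably many such pairs, so it suffices to exclude a violation of (a) with $x\in Q$ and $y\in R$. Write $W=W'+h_i\xi\chi_R$ as in (1), and put
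$$\Theta(x)=\min_{y\in R\cap\Omega}\,[G(F(y),F(x))+W'(y)] .$$
This function has modulus $\omega$. Let $Z'$ be the set of $\omega$-Ekeland points of $W'$ relative to $Q\cap\Omega$. Note that $W'=W$ on $Q$.

In a violation, $x\in Z'$ by Lemma 2(a). Weak efficiency gives $\Theta(x)+h_i\xi\ge W'(x)$, and $F_g(y)\preceq F_g(x)$ gives the opposite inequality. Hence $h_i\xi$ belongs to the compact set $S=(W'-\Theta)(Z')$, which is determined by $W'$.

On $Z'$, the function $W'-\Theta$ has modulus $2\omega$. By Lemma 6, applied to $Q\cap\Omega$, the expected Lebesgue measure of $S$ is at most
$$2\omega(r_k)\,c_1\exp\Big(c_1\sum_{j=1}^k\psi_j\Big)$$
for every $k$. By the choice of $c_0$, this tends to $0$. Thus $S$ is almost surely a null set, and the independent variable $h_i\xi$ almost surely avoids it. This proves (a), and Proposition 10 gives (b).

*Step 2. Proof of (c).* Put $\omega_\beta(r)=\omega(r)+r^\beta$. By (9), applied for rational $\beta$, almost surely all the sets $Z_{\omega_\beta}(g)$, $\beta\in(H,1]$, are finite. The set $E(p)$ lies in $Z_\omega(g)$ and is therefore finite. Lemma 2(c), applied to $\omega_\beta$, shows that each $s\in E(p)$ has a neighborhood in $\Omega$ on which
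$$g(x)\ge g(s)+\omega(|x-s|)+|x-s|^\beta.\tag{12}$$

Let $\delta=2\mathfrak d(p',p)+\varepsilon$ and $x\in\Xi(p',\varepsilon)$, with corresponding $s'\in E(p')$. For every $y\in\Omega$,
$$G(F'(y),F'(x))\ge G(F'(y),F'(s'))-G(F'(x),F'(s'))\ge-\varepsilon ,$$
and so $G(F_g(y),F_g(x))\ge-\delta$. By compactness, the points with this property approach $\operatorname{WEff}(F_g)=E(p)$ uniformly as $\delta\to0$. For small $\delta$, (12) therefore holds for some $s\in E(p)$. Taking $y=s$ gives
$$-\delta\le\omega(|x-s|)+g(s)-g(x)\le-|x-s|^\beta .\qquad\square$$

The last example shows that Theorem 11 does not extend to objectives with a Hölder exponent below $H$.

**Example 2** Let $\Omega=A=[0,1]$ and $0<\alpha\le1$, and take $\theta$ as in (11). On $[0,\frac12]$, let $\varphi_1,\dots,\varphi_N$ be the coordinates of $\theta$ and $-\theta$. On $[\frac12,1]$, put $\varphi_i(x)=\varphi_i(\frac12)-M(x-\frac12)$, where $M>6\max|\theta|+6$. Let $\varphi_0$ be affine on both halves, with $\varphi_0(0)=0$, $\varphi_0(\frac12)=10$ and $\varphi_0(1)=4$. Let $F$ be the $\alpha$-Hölder objective that encodes these criteria as in (10).

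Take any $g$ with $g(0)=0$ and $|g(x)-g(y)|\le|x-y|^\alpha$. The minimum $m^*$ of $\varphi_0+g$ on $[\frac12,1]$ lies in $[3,5]$ and is attained at some $y^*\ge\frac56$. By the choice of $M$,
$$\varphi_i(y^*)+g(y^*)<\varphi_i(x)+g(x)\qquad\text{for all }i\ge1,\ x\in[0,\tfrac12].$$
By (11), distinct points of $[0,\frac12]$ are incomparable. Consequently,
$$\operatorname{Eff}(F_g)\cap[0,\tfrac12]=\{x\in[0,\tfrac12]:\varphi_0(x)+g(x)<m^*\}.$$
This set is relatively open, contains $0$ and omits $\frac12$, so it is not closed. By Lemma 4, $F_g$ is not generalized well-posed.

For $\alpha=1$, no shift with Lipschitz constant at most $1$ repairs this Lipschitz problem, whereas almost every sample of $W$ does so at every positive amplitude. For $\alpha<H$, the samples of $W$ are $\alpha$-Hölder, so $F+\sigma We$ is ill-posed with probability tending to $1$ as $\sigma\to0$.

## 5 Conclusions

On a compact connected feasible set in $\mathbb R^d$ with more than one point, a fractional Brownian shift makes all objectives with modulus $O(\omega)$ globally well-posed exactly when $I(\omega)<\infty$. A condition on the regularity of the data thus takes the place of converse properties and of assumptions on the solution set.

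The noise considered here is scalar and acts along one interior direction, and the exceptional null set may depend on the feasible set. In Theorem 8(b), the ill-posed objective depends on the sample. For a fixed objective, Theorem 11 and Example 2 identify $H$ as the critical Hölder exponent, but they do not decide the case of exponent $H$ with a large constant.
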